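# Chained Graph Neural Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the graph action bandit with a reward of bounded norm in the reproducing kernel Hilbert space (RKHS) of the graph neural tangent kernel. The best known regret bounds grow with the logarithm of the number of candidate graphs, which can be quadratic in the number of nodes. We propose `CGNN-TS`, which samples a linearized graph neural network (GNN) through a chain of pseudo-posteriors and plays the best graph under the sample. We prove a regret bound $\tilde O((d_*T)^{1/2})$, where $d_*$ is an effective dimension of the node features. The bound (1) depends on neither the number of graphs nor the number of nodes, (2) allows infinite and adaptively chosen action sets, and (3) is minimax optimal up to logarithmic factors for every feature set, once $d_*$ exceeds a constant. For unrestricted features in dimension $d\ge3$, the regret is $O(T^{1-1/(2d)}(\log T)^{1/(2d)})$. The guarantee is statistical, and we do not give an efficient implementation.

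## 1 Introduction

In a graph action bandit, a learner repeatedly picks a graph, such as a molecule, from a space $\mathcal G$ and observes a noisy reward. Kassraie et al. (2022) modelled the reward with a GNN. For a fixed finite action set and $d$-dimensional node features, their elimination algorithm has regret $\tilde O(T^{1-1/(2d)}\sqrt{\log|\mathcal G|})$. Wu and Amini (2024) allowed changing action sets and introduced the Thompson Sampling (TS) algorithm `GNN-TS`. Their Theorem 4.1 states a bound $\tilde O((\tilde dT\log|\mathcal G|)^{1/2})$, where $\tilde d$ is an effective dimension of $\mathcal G$.

The number of nodes $N$ does not appear in these bounds, but it enters through $|\mathcal G|$. The space of all graphs on $N$ given nodes has $\log|\mathcal G|\asymp N^2$, and the first bound is vacuous once $\log|\mathcal G|\ge T^{1/d}$. Both results also need a network width polynomial in $|\mathcal G|$ and in the inverse of the least eigenvalue of the kernel matrix. This leaves open whether rich graph spaces are harder than single nodes.

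**Contribution.** We show that, for unrestricted features, they are no harder up to logarithmic factors. We propose `CGNN-TS` and prove a regret bound free of $|\mathcal G|$ and $N$, at a width that depends only on $T$, $d$ and the depth. We prove a matching lower bound for each set of node features. For connected feature sets the regret is $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the information gain of a single node. The table compares worst-case rates, omitting powers of $\log T$.

| Method | Action sets | Regret |
|---|---|---|
| `GNN-PE` (Kassraie et al., 2022) | fixed, finite | $T^{1-\frac1{2d}}\sqrt{\log\lvert\mathcal G\rvert}$ |
| Tuned `GP-UCB` (Whitehouse et al., 2023) | adaptive, arbitrary | $T^{1-\frac1{4d-2}}$ |
| `CGNN-TS` (Theorem 4.1) | adaptive, arbitrary | $T^{1-\frac1{2d}}$ |
| Lower bound | fixed, finite | $T^{1-\frac1{2d}}$ |

**Notations.** We write $[n]=\{1,\dots,n\}$, and $[x]_c=\max\{-c,\min\{x,c\}\}$ for clipping. The Euclidean norm is $\|\cdot\|$, and $\Sigma^+$ is the pseudo-inverse of $\Sigma$. All projections are orthogonal, and $P^\perp=I-P$. Constants $C$, and those hidden in $\lesssim$, are universal unless stated otherwise. The notation $\tilde O$ hides powers of $\log T$ and fixed problem parameters, but never $N$ or $|\mathcal G|$.

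## 2 Related Works

**Graph and Neural Bandit.** The closest works are Kassraie et al. (2022) and Wu and Amini (2024), whose reward model we use. The main proof in the latter drops the exploration scale $\nu\gtrsim\sigma\sqrt{\tilde d\log T}+\sqrt\lambda R$ when it bounds the confidence radius. Restoring this factor gives a term of order $\tilde d\sqrt{T\log|\mathcal G|}$. Appendix B.4 shows that the bound cannot hold as stated. We use no result from that paper.

**Kernel and Linear Bandit.** Regret $\tilde O(\sqrt{T\gamma_T})$, with further factors of $\log|\mathcal G|$, is known for finite action sets chosen in advance (Valko et al., 2013). Exponential weights achieve it on a fixed set (Iwazaki, 2026; Zhang et al., 2026). Self-normalized methods allow arbitrary action sets but give $\tilde O(\gamma_T\sqrt T)$ (Chowdhury and Gopalan, 2017), which is vacuous for our kernel. Whitehouse et al. (2023) tune the regularizer and obtain the exponent $(3+b)/(2+2b)$ for eigenvalue decay $i^{-b}$. The table evaluates this at the tangent kernel's decay $b=d/(d-1)$ (Bietti and Bach, 2021).

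In general linear bandits, adaptive action sets cost a polynomial factor (Jin, 2026), so our result must use the structure of graph features. The lower bound in the table is the known kernel bandit rate (Scarlett et al., 2017; Ma and Scarlett, 2026). Our lower bound for general feature sets adapts the product construction of combinatorial bandits (Audibert et al., 2014).

**Exponential Weights and Chaining.** Like Feel-Good TS (Zhang, 2022), our algorithm acts greedily on a sample from a distribution that is not a Bayes posterior. It borrows the following ideas:

- Exp4 (Auer et al., 2002), with linear reward estimates (Bubeck et al., 2012).
- Bonuses that offset variance (Beygelzimer et al., 2011) and regularization bias (Iwazaki, 2026; Zhang et al., 2026).
- Shifted Gaussian comparators from PAC-Bayes theory (Langford and Shawe-Taylor, 2002).
- Hierarchies of learners with different learning rates (Cesa-Bianchi et al., 2017), which were used there for richer feedback than ours.

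Gouverneur et al. (2024) chain over actions in a Bayesian analysis of finite-dimensional linear bandits. Our new ingredient is an estimator that uses one level's sample as a baseline for the next. Levels with higher entropy then face a smaller dimension.

## 3 Problem Formulation and Methodology

### 3.1 Graph Action Bandit Problem

A graph $G=(\mathbf X,\mathbf A)$ has node features $\mathbf X\in\mathbb R^{N\times d}$, with $d\ge2$, and adjacency matrix $\mathbf A$. Its aggregated feature $h_i^G$ is the $i$-th row of $\mathbf A\mathbf X$ scaled to unit norm. Zero rows, such as those of padding nodes, stay zero. The graph space $\mathcal G$ is any set of such graphs. The learner knows a compact set $\mathcal X\subseteq\mathbb S^{d-1}$ containing all nonzero $h_i^G$. The choice $\mathcal X=\mathbb S^{d-1}$ is always valid.

Fix $T\ge3$. In round $t$ the environment reveals a nonempty set $\mathcal G_t\subseteq\mathcal G$, which may depend on the past and on the unknown reward function $\mu$. The learner picks $G_t\in\mathcal G_t$ and observes $y_t=\mu(G_t)+\xi_t$. The regret is

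$$R_T=\sum_{t=1}^T\mathbb E[\Delta_t],\qquad \Delta_t=\sup_{G\in\mathcal G_t}\mu(G)-\mu(G_t).$$

We write $\mathbb E_t$ for expectation given the past and $\mathcal G_t$.

### 3.2 Graph Neural Network Model

The GNN averages a ReLU network of depth $L\ge2$ and width $m$ over the nodes:

$$f^{(1)}(h)=W^{(1)}h,\qquad f^{(l)}(h)=\sqrt{2/m}\;W^{(l)}\mathrm{ReLU}(f^{(l-1)}(h)),\qquad f_{\rm GNN}(G;\theta)=\frac1N\sum_{i=1}^Nf^{(L)}(h_i^G).$$

The output $f^{(L)}$ is scalar, and the initial weights $\theta_0\in\mathbb R^p$ are i.i.d. $\mathcal N(0,1)$. Let $g(x)=L^{-1/2}\nabla_\theta f^{(L)}(x;\theta_0)$. For unit vectors, $\langle g(x),g(x')\rangle$ converges as $m\to\infty$ to the neural tangent kernel (Arora et al., 2019)

$$k_{\rm MLP}(x,x')=\frac1L\sum_{l=0}^{L-1}\omega_l\prod_{i=l}^{L-2}\kappa_0(\omega_i),\qquad \omega_0=\langle x,x'\rangle,\quad\omega_{i+1}=\kappa_1(\omega_i).\tag{1}$$

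Here $\kappa_0(\omega)=\frac12+\frac1\pi\arcsin\omega$ and $\kappa_1(\omega)=\omega\kappa_0(\omega)+\frac1\pi\sqrt{1-\omega^2}$, so $k_{\rm MLP}(x,x)=1$.

Let $\varrho(x,x')=(2-2k_{\rm MLP}(x,x'))^{1/2}$ be the kernel distance. A set is *$w$-separated* if its pairwise $\varrho$-distances exceed $w$. Let $M(w)$ be the largest size of a $w$-separated subset of $\mathcal X$. Then $M(w)=1$ for $w\ge2$, and by Lemma B.1,

$$M(w)\le(24L/w^2)^{d-1}\qquad(0<w\le4).\tag{2}$$

Fix a $T^{-1/2}$-separated set $\mathcal X_0\subseteq\mathcal X$ of size $n=M(T^{-1/2})$, and put $\ell=2\log(6nT)\lesssim d\log(LT)$. Before the first round, draw $\theta_0$ repeatedly until

$$|\langle g(x),g(x')\rangle-k_{\rm MLP}(x,x')|\le\frac1{4T}\qquad\text{for all }x,x'\in\mathcal X_0.\tag{3}$$

At the width required in Theorem 4.1, each draw succeeds with probability at least $1/2$ (Appendix C). Let $\bar h$ be a $\varrho$-nearest point of $\mathcal X_0$ to $h$. The tangent features are

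$$\phi(x)=\frac{g(x)}{\sqrt{1+1/(4T)}},\qquad \phi(G)=\frac1N\sum_{i:\,h_i^G\ne0}\phi(\bar h_i^G).$$

The map $G\mapsto\langle\theta,\phi(G)\rangle$ is the rescaled linearization of the GNN at $\theta_0$, evaluated on rounded inputs.

### 3.3 Chained Graph Neural Thompson Sampling

**Scales.** Fix a resolution $\varepsilon\in[T^{-1/2},1]$ and set

$$w_j=2^{j-1}\varepsilon,\qquad D_j=M(w_j),\qquad J=\min\{j\ge1:D_j\le4^{j-1}\}.$$

Since $M(2)=1$, we have $w_J<4$, so $2^J<8/\varepsilon$. Let $V_j$ be the span of the vectors $\phi(x)$ over a maximal $w_j$-separated subset of $\mathcal X_0$. Then $\dim V_j\le D_j$. Let $P_j$ project onto $V_j$. Each level has an entropy $H_j$, a dimension $\Lambda_j$ and a learning rate $\eta_j$:

$$H_j=\begin{cases}j^44^j\ell,&j<J,\\ D_J\ell,&j=J,\end{cases}\qquad \Lambda_j=J^2+2D_j\Big(2+2j+\log_2\frac{D_1}{D_j}\Big),\qquad \eta_j=\frac1{40}\sqrt{\frac{H_j}{T\Lambda_j}}.$$

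**Sampling.** A *chain* is a tuple $z=(z_1,\dots,z_J)$ of vectors in $\mathbb R^p$, and we set $z_0=0$. For $j<J$, the prior of $z_j$ is $\pi_j=\mathcal N(0,I/H_j)$. The prior $\pi_J$ is uniform on an $\varepsilon$-net of the unit ball of $V_J$ with at most $(3/\varepsilon)^{D_J}$ points. A chain defines a parameter and a greedy graph:

$$\theta(z)=z_J+P_J^\perp z_{J-1},\qquad G_t(z)\in\operatorname*{argmax}_{G\in\mathcal G_t}\langle\theta(z),\phi(G)\rangle.$$

The maximum is attained because $\phi$ takes finitely many values. Ties are broken by a fixed rule. In round $t$ the chain is drawn one level at a time from

$$p_{t,j}(dz_j\mid z_1,\dots,z_{j-1})\ \propto\ \exp\Big(\eta_j\sum_{\tau<t}S_{\tau,j}(z_1,\dots,z_j)\Big)\pi_j(dz_j),\tag{4}$$

where the scores $S_{\tau,j}$ are defined in (6).

We now fix a round and often omit $t$. For a function $F$ of the chain, let $\mathsf A_jF$ be the function of $z_1,\dots,z_j$ obtained by integrating out $z_{j+1},\dots,z_J$ under (4). Put

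$$a(z)=\phi(G_t(z)),\qquad \Sigma=\mathsf A_0[aa^\top],\qquad u_j=\mathsf A_ja-\mathsf A_{j-1}a.$$

Thus $u_j$ is the effect of choosing $z_j$ on the expected feature vector.

**Projections.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and fix an orthonormal eigenbasis. Split the index set $\mathcal I=\{i\le D_1:\lambda_i>\varepsilon^2/D_1\}$ into blocks

$$\mathcal I_{j,0}=\{i\in\mathcal I:i\le2D_j\},\qquad \mathcal I_{j,k}=\{i\in\mathcal I:i>2D_j,\ 2^{k-1}<\lambda_iD_1/\varepsilon^2\le2^k\}\quad(k\ge1).$$

Let $\Pi$ and $\Pi_{j,k}$ project onto the spans of the eigenvectors indexed by $\mathcal I$ and $\mathcal I_{j,k}$. Let $Q_j$ project onto

$$\operatorname{range}(\Pi_{j,0})\oplus\bigoplus_{k\ge1}\Pi_{j,k}V_j.$$

In particular, $Q_1=\Pi$.

**Scores.** Let $\phi_t=\phi(G_t)$. Level $j$ estimates the reward of $u_j$. It uses the observation on the range of $Q_j$, and the baseline $z_{j-1}$ on the rest of the range of $\Pi$:

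$$Y_j=\big[\langle u_j,\Pi z_{j-1}\rangle\big]_4+\langle u_j,Q_j\Sigma^+\phi_t\rangle\big(y_t-[\langle z_{j-1},\phi_t\rangle]_2\big).\tag{5}$$

With $v_j=u_j^\top Q_j\Sigma^+Q_ju_j$, define a truncated estimate and its uncertainty by

$$\hat r_j=[Y_j]_{1/\eta_j}\,\mathbb I\{3\eta_jv_j\le1\},\qquad c_j=\min\{6\eta_jv_j,\,2\}.$$

The score adds an exploration bonus $b$:

$$S_{t,j}=\hat r_j+\mathsf A_jb,\qquad b=\|\Pi^\perp a\|+\sum_{i=1}^J(c_i+8\mathsf A_{i-1}c_i)\in[0,19J].\tag{6}$$

The scores are bounded, so (4) is well defined.

> **Algorithm 1: `CGNN-TS`**
>
> **Input:** $T,\varepsilon,\mathcal X$, and the bounds $R,\sigma$ of Section 4. Draw $\theta_0$ satisfying (3).
>
> For $t=1,\dots,T$:
> 1. Observe $\mathcal G_t$ and sample a chain $Z$ from (4).
> 2. Play $G_t=G_t(Z)$, observe $y_t$, and divide it by $R+\sigma$.
> 3. Form the score functions $S_{t,1},\dots,S_{t,J}$ by (5) and (6).

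A single exponential-weights learner would pay for the largest dimension times the largest entropy. In Algorithm 1, level $j$ pays only for $\Lambda_jH_j$, and $D_j$ decreases along the chain.

## 4 Regret Bound for `CGNN-TS`

**Graph Neural Tangent Kernel.** With the convention $k_{\rm MLP}(0,\cdot)=0$, the graph neural tangent kernel (GNTK) is

$$k(G,G')=\frac1{N^2}\sum_{i,i'}k_{\rm MLP}(h_i^G,h_{i'}^{G'}).$$

Its feature map is an average of node feature maps. Hence $\|\mu\|_k\le R$ holds exactly when $\mu(G)=\frac1N\sum_if(h_i^G)$ for some $f$ with $\|f\|_{k_{\rm MLP}}\le R$.

**Effective Dimension.** Define

$$\Psi(\varepsilon)=\sup_{w\ge\varepsilon}M(w)\min\Big\{M(w),\frac{w^2}{\varepsilon^2}\Big\},\qquad \varepsilon_T=\sup\{\varepsilon\in(0,1]:\Psi(\varepsilon)\ge T\varepsilon^2\},\qquad d_*=T\varepsilon_T^2.$$

At scale $w$ there are $M(w)$ distinguishable node types, and a reward of unit norm can be raised by $\varepsilon$ on about $w^2/\varepsilon^2$ of them. The function $\Psi$ is nonincreasing and at least $1$, so $1\le d_*\le T$. Unlike $\tilde d$, the dimension $d_*$ depends on $\mathcal G$ only through $\mathcal X$.

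**Assumption 1 (Bounded RKHS Norm).** $\|\mu\|_k\le R$.

**Assumption 2 (Finite Noise Variance).** Given the past, $\mathcal G_t$ and $G_t$, the noise $\xi_t$ has mean zero and variance at most $\sigma^2$.

Both follow from the assumptions of Wu and Amini (2024), up to the normalization of the kernel.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $m\ge\operatorname{poly}(L)\,d\,T^4\log T$. For every $N$, every graph space $\mathcal G$ and every adaptive choice of action sets, Algorithm 1 satisfies the following.*

*(a) With $\varepsilon=\min\{1,2\varepsilon_T\}$,*

$$R_T\le C(R+\sigma)\,\ell^5\sqrt{d_*T}.$$

*(b) Suppose $M(w)\le C_0w^{-2\beta}$ on $(0,4]$ for some $\beta>1$. With $\varepsilon=(\log T/T)^{1/(2\beta+2)}$, we have $R_T\le C'(R+\sigma)\varepsilon T$, where $C'$ depends only on $C_0$ and $\beta$. In particular, by (2), for $d\ge3$ and unrestricted features,*

$$R_T\le C_{d,L}(R+\sigma)\,T^{1-\frac1{2d}}(\log T)^{\frac1{2d}}.$$

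For $d=2$, part (a) and (2) give $\tilde O(T^{3/4})$. The next result shows that $d_*$ is the right dimension for each feature set.

**Theorem 4.2.** *Suppose $d_*\ge4^{d+3}$. There exist $N$ and a finite graph space $\mathcal G$ with aggregated features in $\mathcal X$ for which the following holds. If $\mathcal G_t=\mathcal G$ for all $t$ and the noise is $\mathcal N(0,\sigma^2)$, then every algorithm has*

$$R_T\ge c_{d,L}\min\{R,\sigma\}\sqrt{d_*T}$$

*for some $\mu$ with $\|\mu\|_k\le R$.*

To compare with earlier complexity measures, let $\gamma_T(\mathcal X)=\max_{x_1,\dots,x_T\in\mathcal X}\frac12\log\det(I+[k_{\rm MLP}(x_i,x_{i'})]_{i,i'})$.

**Corollary 4.3.** *If $\mathcal X$ is connected, then $d_*\le C_{d,L}\gamma_T(\mathcal X)$. Hence $R_T=\tilde O(\sqrt{T\gamma_T(\mathcal X)})$.*

Some condition on $\mathcal X$ is needed here. If $M(w)\asymp w^{-2\beta}$, evaluating $\Psi$ gives $d_*\asymp T^{\beta/(1+\beta)}$ for $\beta\ge1$. For $0<\beta<1$ it gives the larger order $T^{2\beta/(1+3\beta)}$, whose lower bound uses graphs with many nodes.

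The results have two limitations. First, optimality is in the worst case over graph spaces with features in $\mathcal X$. For a particular small $\mathcal G$, a bound involving $\log|\mathcal G|$ can be smaller. Second, Algorithm 1 integrates over chains instead of training the network by gradient descent. We know no polynomial-time implementation, and we report no experiments.

## 5 Proof of the Regret Bound

After the rescaling in step 2, we may assume $R\le1$ and $\sigma\le1$. We condition on $\theta_0$. The goal is the bound

$$R_T\lesssim\varepsilon T+\sum_{j=1}^J\sqrt{T\Lambda_jH_j}.\tag{7}$$

Since $R_T\le2T$, this is trivial if some $H_j>T$. We therefore assume $H_j\le T$ for all $j$, which gives $\eta_j\le1/(40J)$. The lemmas of this section are proved in Appendix A.

**Lemma 5.1 (Linearization).** *For $x\in\mathcal X_0$ we have $\|\phi(x)\|\le1$ and $\|P_j^\perp\phi(x)\|\le2w_j$. The same bounds hold for every $\phi(G)$. Moreover, there is $\theta^*$ with $\|\theta^*\|\le1$ and $|\mu(G)-\langle\theta^*,\phi(G)\rangle|\le2/\sqrt T$ for all $G\in\mathcal G$.*

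Let $\|z\|_\Phi=\max_{x\in\mathcal X_0}|\langle z,\phi(x)\rangle|$. Every $\phi(G)$ lies in the convex hull of $0$ and the $n$ vectors $\phi(x)$. Therefore

$$|\langle z,\phi(G)\rangle|\le\|z\|_\Phi\le\|z\|,\qquad|\langle z,u_j\rangle|\le2\|z\|_\Phi.\tag{8}$$

This lets us take union bounds over node features instead of graphs.

We compare the learner with a random chain of law $\nu=\nu_1\otimes\dots\otimes\nu_J$. For $j<J$, let $\nu_j=\mathcal N(\theta^*,I/H_j)$. Let $\nu_J$ be the point mass at a net point within $\varepsilon$ of $P_J\theta^*$. Writing $\delta_j=z_{j-1}-\theta^*$, define the events

$$\mathcal E_{t,j}=\big\{z:\ \|\delta_j\|_\Phi\le1,\ \ \|\Pi\delta_j\|_\Phi\le1,\ \ \|(\Pi-Q_j)\delta_j\|_\Phi\le8\varepsilon/j^2\big\}.$$

The event $\mathcal E_{t,j}$ constrains only $z_{j-1}$.

### 5.1 Estimation Bound

On $\mathcal E_{t,j}$ the baseline is accurate, and the estimate at level $j$ has small bias.

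**Lemma 5.2.** *Let $e_j=16\varepsilon/j^2+8\eta_j+1/(\eta_jT)$. For every history, $\nu(\mathcal E_{t,j})\ge1-1/T$, and*

$$|\mathbb E_t\hat r_j-\langle u_j,\Pi\theta^*\rangle|\le c_j+e_j\qquad\text{for }z\in\mathcal E_{t,j}.$$

*For every $z$, we also have $2\eta_j\mathbb E_t\hat r_j^2\le64\eta_j+7c_j$.*

### 5.2 Exploration Bound

The sampling step explores enough that level $j$ has average variance of order $\Lambda_j$, even when $D_1$ is much larger.

**Lemma 5.3.** *For every history and every $j\in[J]$:*

1. $\operatorname{tr}(\Pi^\perp\Sigma)\le5\varepsilon^2$;
2. $\|(\Pi-Q_j)\phi(x)\|\le2w_j$ *for all* $x\in\mathcal X_0$;
3. $\mathsf A_0v_j\le\Lambda_j$.

### 5.3 Proof of Theorem 4.1

Define $W_{t,j}=S_{t,j}-\mathsf A_{j-1}S_{t,j}-\eta_j\mathsf A_{j-1}[S_{t,j}^2]$, using the operators of round $t$. Two lemmas connect these quantities to the regret.

**Lemma 5.4 (One Step Regret Bound).** *For every $t$,*

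$$\mathbb E_t\Delta_t\le\sum_{j=1}^J\mathbb E_t\!\int W_{t,j}\,d\nu+C\varepsilon+C\sum_{j=1}^J\Big(\eta_j\Lambda_j+\frac1{\eta_jT}\Big).$$

**Lemma 5.5 (Cumulative Score Bound).** *On every trajectory and for every $j$, $\ \sum_{t=1}^T\int W_{t,j}\,d\nu\le H_j/\eta_j$.*

*Main Proof.* Sum Lemma 5.4 over $t$, take expectations and apply Lemma 5.5. This gives

$$R_T\lesssim\varepsilon T+\sum_{j=1}^J\Big(\frac{H_j+1}{\eta_j}+\eta_j\Lambda_jT\Big).$$

Since $H_j\ge1$, the choice of $\eta_j$ yields (7).

(a) If $2\varepsilon_T>1$, then $R_T\le2T\le4\sqrt{d_*T}$. Otherwise $\varepsilon=2\varepsilon_T$, and so $\Psi(\varepsilon)<T\varepsilon^2=4d_*$.

For $j<J$ we have $D_j>4^{j-1}=w_j^2/\varepsilon^2$, hence $D_j4^{j-1}\le\Psi(\varepsilon)$. For $j=J$ we have $D_J\le w_J^2/\varepsilon^2$, hence $D_J^2\le\Psi(\varepsilon)$. In both cases $D_jH_j\le4J^4\ell\,\Psi(\varepsilon)$. Also $J\lesssim\ell$ and $D_1\le n$, so $\Lambda_j\lesssim\ell^2D_j$. Substituting into (7),

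$$R_T\lesssim\varepsilon T+\ell^{9/2}\sqrt{T\Psi(\varepsilon)}\lesssim\ell^5\sqrt{d_*T}.$$

(b) Here constants may depend on $C_0$ and $\beta$. We have $\ell\lesssim\log T$, and $H_j\le j^44^j\ell$ for all $j\le J$. Let $U_j=C_0\varepsilon^{-2\beta}4^{-\beta(j-1)}$, so that $D_j\le U_j$. The map $x\mapsto x(2+2j+\log_2(U_1/x))$ increases on $(0,U_1]$, so $\Lambda_j\lesssim J^2+jU_j$. Therefore

$$\sum_{j=1}^J\sqrt{\Lambda_jH_j}\lesssim\sqrt\ell\,\Big(J^32^J+\varepsilon^{-\beta}\sum_{j\ge1}j^{5/2}2^{-(\beta-1)j}\Big)\lesssim\varepsilon^{-\beta}\sqrt{\log T},$$

using $2^J<8/\varepsilon$ and $\beta>1$. Thus $R_T\lesssim\varepsilon T+\varepsilon^{-\beta}\sqrt{T\log T}$. The stated $\varepsilon$ lies in $[T^{-1/2},1]$ and makes the two terms equal.

Undoing the rescaling multiplies both bounds by $R+\sigma$. ∎

## A Proof for Lemmas in Regret Analysis

### A.1 Proof of Lemma 5.1

Let $K_0$ and $\hat K_0$ be the Gram matrices of $k_{\rm MLP}$ and $\phi$ on $\mathcal X_0$. By (3), $\|\phi(x)\|\le1$, and the entries of $K_0-\hat K_0$ are at most $1/(2T)$ in absolute value.

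By maximality, each $x\in\mathcal X_0$ is within $\varrho$-distance $w_j$ of some $x'\in\mathcal X_0$ with $\phi(x')\in V_j$. Hence

$$\|P_j^\perp\phi(x)\|^2\le\|\phi(x)-\phi(x')\|^2\le w_j^2+2/T\le4w_j^2.$$

Both bounds pass to $\phi(G)$ by convexity.

Write $\mu(G)=\frac1N\sum_if(h_i^G)$ with $\|f\|_{k_{\rm MLP}}\le1$. By the minimax theorem and Cauchy–Schwarz in the RKHS,

$$\min_{\|\theta\|\le1}\max_{\|\alpha\|_1\le1}\sum_{x\in\mathcal X_0}\alpha_x\big(f(x)-\langle\theta,\phi(x)\rangle\big)\le\max_{\|\alpha\|_1\le1}\Big(\sqrt{\alpha^\top K_0\alpha}-\sqrt{\alpha^\top\hat K_0\alpha}\Big)\le\frac1{\sqrt{2T}}.$$

A minimizer $\theta^*$ thus satisfies $|f(x)-\langle\theta^*,\phi(x)\rangle|\le T^{-1/2}$ on $\mathcal X_0$. For $h\in\mathcal X$, maximality of $\mathcal X_0$ gives $|f(h)-f(\bar h)|\le\varrho(h,\bar h)\le T^{-1/2}$. Averaging over the nodes completes the proof. ∎

### A.2 Proof of Lemma 5.3

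By Ky Fan's principle and Lemma 5.1,

$$\sum_{i>D_j}\lambda_i\le\operatorname{tr}(P_j^\perp\Sigma)=\mathsf A_0\|P_j^\perp a\|^2\le4w_j^2=4^j\varepsilon^2.\tag{9}$$

*Part 1.* The eigenvalues with $i>D_1$ sum to at most $4\varepsilon^2$ by (9). The other eigenvalues outside $\mathcal I$ sum to at most $D_1\cdot\varepsilon^2/D_1$.

*Part 2.* The range of $Q_j$ lies in that of $\Pi$, so $\Pi-Q_j$ is a projection. For $y\in V_j$, the vector $\Pi y=\sum_{k\ge0}\Pi_{j,k}y$ lies in the range of $Q_j$. Hence $Q_jy=Q_j\Pi y=\Pi y$. It follows that $\Pi-Q_j=(\Pi-Q_j)P_j^\perp$, and Lemma 5.1 applies.

*Part 3.* Under (4), the $u_j$ are the increments of a martingale ending at $a$. So $\mathsf A_0[u_ju_j^\top]\preceq\Sigma$.

Write $Q_j=\sum_{k\ge0}Q^{(k)}$, where $Q^{(0)}=\Pi_{j,0}$ and $Q^{(k)}$ projects onto $\Pi_{j,k}V_j$ for $k\ge1$. The ranges of the $\Pi_{j,k}$ are mutually orthogonal and invariant under $\Sigma$. Therefore

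$$\mathsf A_0v_j\le\operatorname{tr}(Q_j\Sigma^+Q_j\Sigma)=\sum_{k\ge0}\operatorname{tr}(Q^{(k)}\Sigma^+Q^{(k)}\Sigma).$$

The term $k=0$ equals $|\mathcal I_{j,0}|\le2D_j$. For $k\ge1$, the projection $Q^{(k)}$ has rank at most $D_j$, and the eigenvalues in its block differ by a factor of at most $2$. Each such term is therefore at most $2D_j$.

Finally, (9) gives $\lambda_i\le4^j\varepsilon^2/D_j$ for $i>2D_j$. So $\mathcal I_{j,k}$ is empty unless $k\le1+2j+\log_2(D_1/D_j)$. The total is at most $\Lambda_j$. ∎

### A.3 Proof of Lemma 5.2

*Probability of the event.* For $j=1$ we have $\delta_1=-\theta^*$ and $Q_1=\Pi$, so $\mathcal E_{t,1}$ always holds.

For $j\ge2$, fix the history, which fixes $\Pi$ and $Q_j$. Under $\nu$ we have $\delta_j\sim\mathcal N(0,I/H_{j-1})$. Let $B$ be a projection with $\|B\phi(x)\|\le\rho$ on $\mathcal X_0$. The Gaussian tail bound and a union bound give

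$$\nu\Big(\|B\delta_j\|_\Phi>\rho\sqrt{\ell/H_{j-1}}\Big)\le2ne^{-\ell/2}=\frac1{3T},\qquad\text{where}\quad\sqrt{\ell/H_{j-1}}=\frac{2^{1-j}}{(j-1)^2}\le1.$$

Apply this with $(B,\rho)$ equal to $(I,1)$, $(\Pi,1)$ and $(\Pi-Q_j,2w_j)$. The last choice is valid by Lemma 5.3, and its threshold is $2\varepsilon/(j-1)^2\le8\varepsilon/j^2$. Hence $\nu(\mathcal E_{t,j})\ge1-1/T$.

*Second moment.* Fix $z$. Since $\mathbb E_t[\phi_t\phi_t^\top]=\Sigma$, we have $\mathbb E_t\langle u_j,Q_j\Sigma^+\phi_t\rangle^2=v_j$. Given also $G_t$, the last factor in (5) has second moment at most $3^2+1$. Thus

$$\mathbb E_tY_j^2\le32+20v_j.\tag{10}$$

Either $\hat r_j=0$, or $c_j=6\eta_jv_j$ and $|\hat r_j|\le|Y_j|$. In both cases $2\eta_j\mathbb E_t\hat r_j^2\le64\eta_j+7c_j$.

*Bias.* Let $z\in\mathcal E_{t,j}$. If $3\eta_jv_j>1$, then $\hat r_j=0$ and $|\langle u_j,\Pi\theta^*\rangle|\le2=c_j$, so the claim holds.

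Suppose instead that $3\eta_jv_j\le1$. We have $\|z_{j-1}\|_\Phi\le2$ and $\|\Pi z_{j-1}\|_\Phi\le2$, so by (8) neither clipping in (5) is active. Let $\zeta_t=\mu(G_t)-\langle\theta^*,\phi_t\rangle$. Using $Q_j\Sigma^+\Sigma=Q_j$,

$$\mathbb E_tY_j=\langle u_j,\Pi\theta^*\rangle+\langle u_j,(\Pi-Q_j)\delta_j\rangle+\mathbb E_t\big[\langle u_j,Q_j\Sigma^+\phi_t\rangle\zeta_t\big].$$

By (8), the second term is at most $16\varepsilon/j^2$ in absolute value. By Cauchy–Schwarz and Lemma 5.1, the third is at most $2\sqrt{v_j/T}\le\eta_jv_j+1/(\eta_jT)$ in absolute value.

Finally, $|y-[y]_{1/\eta}|\le\eta y^2/4$ for all real $y$. So (10) gives $|\mathbb E_t\hat r_j-\mathbb E_tY_j|\le8\eta_j+5\eta_jv_j$. The three errors sum to $c_j+e_j$. ∎

### A.4 Proof of Lemma 5.4

*The comparator is nearly optimal.* We have

$$\theta(z)-\theta^*=(z_J-P_J\theta^*)+P_J^\perp\delta_J.$$

Under $\nu$, the first term has norm at most $\varepsilon$. If $J=1$, then $\|P_1^\perp\delta_1\|_\Phi\le2\varepsilon$ by Lemma 5.1. If $J\ge2$, the Gaussian maximal inequality gives

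$$\int\|P_J^\perp\delta_J\|_\Phi\,d\nu\le2w_J\sqrt{2\log(2n)/H_{J-1}}\le2\varepsilon.$$

Hence $\int\|\theta(z)-\theta^*\|_\Phi\,d\nu\le3\varepsilon$. Since $G_t(z)$ is greedy for $\theta(z)$, Lemma 5.1 and (8) give

$$\sup_{G\in\mathcal G_t}\mu(G)\le\langle a(z),\theta^*\rangle+2\|\theta(z)-\theta^*\|_\Phi+2\varepsilon.$$

Also $\mathbb E_t\mu(G_t)\ge\langle\mathsf A_0a,\theta^*\rangle-2\varepsilon$. Therefore

$$\mathbb E_t\Delta_t\le\int\langle a-\mathsf A_0a,\theta^*\rangle\,d\nu+10\varepsilon.\tag{11}$$

*One level.* The operators $\mathsf A_j$ and the functions $u_j,c_j,b$ are determined by the past and $\mathcal G_t$. In particular, $\mathbb E_t$ commutes with $\mathsf A_j$. We claim that

$$\mathbb E_t[\hat r_j-\mathsf A_{j-1}\hat r_j]\ge\langle u_j,\Pi\theta^*\rangle-c_j-\mathsf A_{j-1}c_j-2e_j-\frac3{\eta_j}\mathbb I\{z\notin\mathcal E_{t,j}\}.\tag{12}$$

On $\mathcal E_{t,j}$, Lemma 5.2 applies for every value of $z_j$, and (12) follows from $\mathsf A_{j-1}u_j=0$. Off $\mathcal E_{t,j}$, it follows from $|\hat r_j|\le1/\eta_j$ and $\langle u_j,\Pi\theta^*\rangle\le2\le1/\eta_j$.

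Next, $S_{t,j}^2\le2\hat r_j^2+2(19J)^2$, so Lemma 5.2 gives

$$\eta_j\mathbb E_t\mathsf A_{j-1}[S_{t,j}^2]\le7\mathsf A_{j-1}c_j+786J^2\eta_j.$$

Put $E_j=2e_j+786J^2\eta_j+3\eta_j^{-1}\mathbb I\{z\notin\mathcal E_{t,j}\}$. Combining the last two displays,

$$\mathbb E_tW_{t,j}\ge\langle u_j,\Pi\theta^*\rangle+\mathsf A_jb-\mathsf A_{j-1}b-(c_j+8\mathsf A_{j-1}c_j)-E_j.$$

*Summing the levels.* The increments of $a$ and $b$ telescope. By the definition of $b$ in (6),

$$\sum_j\mathbb E_tW_{t,j}\ge\langle a-\mathsf A_0a,\Pi\theta^*\rangle+\|\Pi^\perp a\|-\mathsf A_0b-\sum_jE_j.$$

We bound the right side with four facts:

- $\langle a,\Pi\theta^*\rangle+\|\Pi^\perp a\|\ge\langle a,\theta^*\rangle$, because $\|\theta^*\|\le1$.
- $\langle\mathsf A_0a,\Pi\theta^*\rangle\le\langle\mathsf A_0a,\theta^*\rangle+\sqrt5\,\varepsilon$, because $\mathsf A_0\|\Pi^\perp a\|\le\sqrt5\,\varepsilon$ by part 1 of Lemma 5.3.
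- $\mathsf A_0b\le\sqrt5\,\varepsilon+54\sum_j\eta_j\Lambda_j$, by parts 1 and 3 of Lemma 5.3.
- $\int E_j\,d\nu\lesssim\varepsilon/j^2+\eta_j\Lambda_j+1/(\eta_jT)$, by Lemma 5.2 and $J^2\le\Lambda_j$.

Integrating against $\nu$ and using (11) proves the lemma. ∎

### A.5 Proof of Lemma 5.5

For $j<J$, we have $\mathrm{KL}(\nu_j\|\pi_j)=H_j\|\theta^*\|^2/2\le H_j$. Also $\mathrm{KL}(\nu_J\|\pi_J)\le D_J\log(3/\varepsilon)\le H_J$.

Fix $z_1,\dots,z_{j-1}$. By the Donsker–Varadhan inequality and (4),

$$\eta_j\sum_t\int S_{t,j}\,d\nu_j-H_j\le\log\int e^{\eta_j\sum_tS_{t,j}}\,d\pi_j=\sum_t\log\mathsf A_{j-1}\big[e^{\eta_jS_{t,j}}\big].$$

We have $\eta_jS_{t,j}\le1+19/40<3/2$, and $e^x\le1+x+x^2$ for $x\le3/2$. The right side is therefore at most $\sum_t\big(\eta_j\mathsf A_{j-1}S_{t,j}+\eta_j^2\mathsf A_{j-1}[S_{t,j}^2]\big)$. Rearrange, and integrate over the remaining coordinates under $\nu$. ∎

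## B Technical Lemmas

In this appendix, constants may depend on $d$ and $L$.

### B.1 Lemmas for GNTK

**Lemma B.1.** *For unit vectors $x,x'$,*

$$\frac{\|x-x'\|}{2L}\le\varrho(x,x')^2\le2L\|x-x'\|.$$

*Consequently (2) holds, and $M(w)\gtrsim w^{-2(d-1)}$ when $\mathcal X=\mathbb S^{d-1}$.*

*Proof.* Let $\vartheta$ be the angle between $x$ and $x'$. Then $\|x-x'\|\le\vartheta\le\frac\pi2\|x-x'\|$ and $\kappa_0(\omega_0)=1-\vartheta/\pi$. Since $\kappa_1'=\kappa_0\in[0,1]$ and $\kappa_1(1)=1$, we have $\omega_0\le\omega_1\le\dots\le1$. Each summand in (1) is therefore at least

$$1-(1-\omega_0)-(L-1)\vartheta/\pi\ \ge\ 1-L\|x-x'\|.$$

This gives the upper bound. Each summand is at most $1$, and the first is at most $1-\vartheta/\pi$. This gives the lower bound.

For $r\le1$, comparing volumes in a shell around the sphere shows that at most $2d(1+2/r)^{d-1}\le(12/r)^{d-1}$ unit vectors can be pairwise more than $r$ apart. Taking $r=w^2/(2L)$ proves (2) for $w\le2$. For $2\le w\le4$, (2) holds because $M(w)=1$.

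Conversely, the sphere contains $\gtrsim r^{-(d-1)}$ points pairwise more than $r$ apart. Take $r=2Lw^2$. ∎

**Lemma B.2.** *There is $c_0>0$ with the following property. If $w\le2$ and $\mathcal S\subset\mathbb S^{d-1}$ is a $w$-separated subset of one closed orthant, then $[k_{\rm MLP}(x,x')]_{x,x'\in\mathcal S}\succeq c_0w^2I$.*

*Proof.* The Taylor coefficients of $\kappa_0$ and $\kappa_1$ are nonnegative and sum to $1$. Hence $k_{\rm MLP}(x,x')=\sum_i\alpha_i\langle x,x'\rangle^i$ with $\alpha_i\ge0$, and every term is a positive semidefinite kernel.

The summand $l=0$ in (1) is $\omega_0\kappa_0(\omega_0)$ times $L-2$ series whose constant terms are at least $1/2$. The arcsine series therefore gives, for $q\ge1$,

$$\alpha_{2q}\ge\frac{2^{2-L}}{\pi L}\binom{2q-2}{q-1}\frac{4^{1-q}}{2q-1}\gtrsim q^{-3/2}.$$

By Lemma B.1, the points of $\mathcal S$ are pairwise more than $r=w^2/(2L)\le1$ apart. Their inner products are nonnegative, so $\langle x,x'\rangle^{2q}\le e^{-q\|x-x'\|^2}$. At most $(2i+3)^d$ of them lie within distance $(i+1)r$ of a given point. The off-diagonal row sums of $[\langle x,x'\rangle^{2q}]$ are thus at most

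$$\sum_{i\ge1}(2i+3)^de^{-qr^2i^2}.$$

This is at most $1/2$ once $q\ge C_d/r^2$. For such $q$ the matrix is $\succeq I/2$ by diagonal dominance. Summing $\alpha_{2q}/2$ over these $q$ gives a lower bound of order $r$. ∎

### B.2 Proof of Theorem 4.2

We prove $R_T\gtrsim\min\{R,\sigma\}\varepsilon T$ for any $w\ge\varepsilon>0$ satisfying

$$M(w)\min\{M(w),w^2/\varepsilon^2\}\ge\tfrac12\max\{T\varepsilon^2,4^{d+2}\}.\tag{13}$$

This suffices. Indeed, $\varepsilon=\varepsilon_T/2$ has $\Psi(\varepsilon)\ge T\varepsilon^2=d_*/4\ge4^{d+2}$, so a suitable $w$ exists.

*Graphs.* By (13), $M(w)\ge2^{d+1}$, and in particular $w<2$. Some closed orthant contains a $w$-separated subset of $\mathcal X$ of size $M'\ge2^{-d}M(w)\ge2$. Put

$$s=\big\lfloor\min\{M'/2,\ w^2/\varepsilon^2\}\big\rfloor\ge1,\qquad K=\lfloor M'/s\rfloor\ge2.$$

Then $sK\ge M'/2$ and $s\ge2^{-d-2}\min\{M(w),w^2/\varepsilon^2\}$. With (13), this gives $s^2K\ge4^{-d-2}T\varepsilon^2$.

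Label $sK$ of these points as $x_{i,q}$, with $i\in[s]$ and $q\in[K]$. For $u\in[K]^s$, let $G_u$ be a perfect matching on $N=2s$ nodes in which both ends of edge $i$ have feature $x_{i,u_i}$. Both ends then also have aggregated feature $x_{i,u_i}$. Let $\mathcal G=\{G_u:u\in[K]^s\}$.

*Rewards.* Let $\alpha=\varepsilon\min\{R\sqrt{c_0},\,2^{-d-3}\sigma\}$. For $v\in[K]^s$, let $f_v$ be the minimum-norm function with $f_v(x_{i,q})=\alpha\,\mathbb I\{q=v_i\}$. Lemma B.2 gives $\|f_v\|_{k_{\rm MLP}}^2\le s\alpha^2/(c_0w^2)\le R^2$. The resulting reward is

$$\mu_v(G_u)=\frac\alpha s\,\#\{i:u_i=v_i\}.$$

*Change of measure.* Let $n_{i,q}$ count the rounds in which the chosen graph has $u_i=q$. Fix $i$ and all coordinates of $v$ except $v_i$. Let $\mathbb E'$ refer to the reward function with the contribution of edge $i$ removed. This function does not depend on $v_i$.

The KL divergence from this experiment to the one with reward $\mu_v$ is $\alpha^2\mathbb E'[n_{i,v_i}]/(2\sigma^2s^2)$. By Pinsker's and Jensen's inequalities,

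$$\frac1K\sum_{v_i=1}^K\mathbb E_v[n_{i,v_i}]\le\frac TK+T\sqrt{\frac{\alpha^2T}{4\sigma^2s^2K}}\le\frac T2+\frac T4.$$

The regret under $\mu_v$ is $\frac\alpha s\sum_i(T-\mathbb E_v[n_{i,v_i}])$. Its average over $v$ is at least $\alpha T/4$. ∎

### B.3 Proof of Corollary 4.3

We first show that $\Psi(\varepsilon)\le24L^2M(\varepsilon)$. Fix $w\ge\varepsilon$. If $M(w)=1$ or $w^2\le24L^2\varepsilon^2$, the corresponding term of $\Psi$ satisfies this bound by monotonicity of $M$.

Otherwise put $r=w^2/(2L)$ and $r'=2L\varepsilon^2$, so that $r>6r'$. By Lemma B.1, $\mathcal X$ has $M(w)\ge2$ points pairwise more than $r$ apart. Around each of them, connectedness supplies points of $\mathcal X$ at the Euclidean distances $0,2r',4r',\dots$ up to $r/3$. All these points are pairwise more than $r'$ apart, and hence $\varepsilon$-separated. Thus

$$M(\varepsilon)\ge M(w)\frac r{6r'}=\frac{M(w)\,w^2}{24L^2\varepsilon^2},$$

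which proves the bound on $\Psi$.

Now take $\varepsilon=\varepsilon_T/2$. Then $1/4\le T\varepsilon^2\le\Psi(\varepsilon)\le24L^2M(\varepsilon)$. Some orthant therefore contains an $\varepsilon$-separated subset of $\mathcal X$ of size

$$M'=\big\lceil2^{-d}T\varepsilon^2/(24L^2)\big\rceil\le\min\{T,5T\varepsilon^2\}.$$

Repeat each of its points $\lfloor T/M'\rfloor\ge1/(10\varepsilon^2)$ times. By Lemma B.2,

$$\gamma_T(\mathcal X)\ge\tfrac12M'\log(1+c_0/10)\gtrsim d_*.\qquad∎$$

### B.4 The Bound Stated for `GNN-TS`

Let $\mathbf K$ be the GNTK matrix of a finite graph space, with largest eigenvalue $\rho_{\max}$. Let $B\ge1$ bound the reward differences. For all sufficiently large $\lambda$, Theorem 4.1 of Wu and Amini (2024) asserts

$$R_T\le CB\sqrt{\tilde d\,T\log(T|\mathcal G|)\log(2+T\rho_{\max}/\lambda)},\qquad \tilde d=\frac{\log\det(I+T\mathbf K/\lambda)}{\log(1+T\rho_{\max}/\lambda)}.$$

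As $\lambda\to\infty$, $\tilde d$ tends to $\operatorname{tr}\mathbf K/\rho_{\max}$, whatever the normalization of the kernel.

Take $\mathcal X=\mathbb S^{d-1}$ and $R=\sigma=1$. By Lemma B.1, condition (13) holds for large $T$ with $w=\varepsilon=cT^{-1/(2d)}$ and a small constant $c$. The construction in Appendix B.2 then has $s=1$, and $\log|\mathcal G|\lesssim\log T$ by (2). Its matrix $\mathbf K$ is positive definite with unit diagonal. All entries are at least $\kappa_1(0)/L=1/(\pi L)$, so $\operatorname{tr}\mathbf K/\rho_{\max}\le\pi L$.

For large $\lambda$, the asserted bound is therefore $O(\sqrt{T\log T})$ on this space. This contradicts the lower bound $\Omega(T^{1-1/(2d)})$ from Appendix B.2.

## C Supporting Lemmas

**Lemma C.1 (Arora et al., 2019, Theorem 3.1).** *Let $x,x'$ be unit vectors and let $\delta,\delta'\in(0,1)$. If $m\ge\operatorname{poly}(L)\,\delta^{-4}\log(L/\delta')$, then with probability at least $1-\delta'$ over $\theta_0$,*

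$$|\langle g(x),g(x')\rangle-k_{\rm MLP}(x,x')|\le\delta.$$

Take $\delta=1/(4T)$ and $\delta'=1/(2n^2)$, and apply a union bound over pairs in $\mathcal X_0$. By (2), $\log n\le d\log(24LT)$. Hence (3) holds with probability at least $1/2$ at the width stated in Theorem 4.1.
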